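# Worst-case volume of KKT points in stress constrained truss design with a minimum bar volume

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimum volume trusses of one material, with a common stress bound in all bars, a positive lower bound on the bar volumes, and no other constraints. For a single load, or an ellipsoid of loads centered at the origin, we prove that every KKT point is within a factor 13/11 = 1.1818… of the global minimum. We also construct strict local minimizers for which the factor exceeds 1.181. For the same loads, the worst factor of a fully stressed design is exactly 1 + 1/(4 + 8 cos(π/7)) = 1.0892…. Even with a single load, the minimum is NP-hard to approximate within 1 + 10⁻⁶ for space trusses with sliding supports. If a nonzero main load is perturbed by a three-dimensional ball of any positive radius, no constant bound holds for local minimizers. In that case the sequential parametric convex approximation method, started from a uniform design and taking feasible descent steps, can stay above the minimum by a factor proportional to the number of bars.

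**Keywords** truss optimization · stress constraints · minimum gauge · local minima · hardness of approximation

## 1 Introduction

Canelas et al (2017) have shown that, under a Slater type hypothesis, the accumulation points of the Sequential Parametric Convex Approximation method (SPCA) of Beck et al (2010) are Karush-Kuhn-Tucker (KKT) points. They applied the method to a nonconvex model of robust trusses. Their result leaves open how much material such a point can waste. We address this question for the stress constrained model of their numerical examples, taken without an upper bound on the volumes:

$$
\begin{cases}
\min\limits_{x\in\mathbb R^m}\ w(x)=\sum_{i=1}^m x_i\\
\text{s.t.}\quad |f^\top K(x)^{-1}b^i|+\|Q^\top K(x)^{-1}b^i\|\le 1,\quad i=1,\dots,m,\\
\qquad\ x\ge\varepsilon .
\end{cases}\tag{P}
$$

Here $x_i$ is the volume of bar $i$, $\varepsilon>0$, and $K(x)=\sum_i x_ib^i(b^i)^\top$ is the stiffness matrix. The loads are $f+Q\xi$ with $\|\xi\|\le1$. Units are chosen so that the Young modulus and the stress bound equal one. We write $X$ for the feasible set and $w^*$ for the optimal value.

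We call (P) *centered* if $Q=0$ or $f=0$. The first case is the classical single load problem, which Canelas et al call the non-robust formulation. The second uses an ellipsoid centered at the origin, as in (Ben-Tal and Nemirovski 1997). The robust formulation of Canelas et al instead places a small ellipsoid around $f\neq0$.

For one load and no lower bound, the problem reduces to linear programming (Dorn et al 1964). In general, sizing problems can have non-global local minima (Svanberg 1984; Stolpe and Svanberg 2001), and fully stressed designs need not be optimal (Razani 1965; Kicher 1966). The relation with compliance minimization is studied by Mela and Koski (2012), and Ohsaki and Katoh (2005) bound the optimum of individual instances by branch and bound. NP-hardness is known for discrete bar sizes (Yates et al 1982). We are not aware of an earlier constant bound for all KKT points with $\varepsilon>0$, or of a hardness result for one load, one material and continuous volumes.

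In the first part of this paper we show that, for centered problems, the supremum $\rho$ of $w(x)/w^*$ over all trusses and all KKT points satisfies

$$1.181<\rho\le 13/11=1.1818\ldots$$

Thus convergence to KKT points implies a global guarantee, whose best constant we determine to three decimals. We also find the exact constant for fully stressed designs. We then prove that no polynomial time method can bring the factor arbitrarily close to one, even for $Q=0$, unless P = NP.

In the second part we show that the guarantee is lost in the robust formulation, however small the ball of perturbations. From the initial point used by Canelas et al, the worst-case factor of the SPCA with feasible descent steps is of order $m$, for every choice of convex upper estimates.

Our upper bounds sum an inequality that holds bar by bar, and the examples are built from its cases of equality or near equality. This way of arguing is familiar from smoothness proofs for games (Roughgarden 2015) and from performance estimation (Drori and Teboulle 2014).

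Section 2 collects elementary facts about the model, and Section 3 treats centered problems. Section 4 proves the hardness result. Section 5 deals with the robust formulation, and Section 6 concludes.

## 2 Structural model

The stress of bar $i$ under a displacement $u\in\mathbb R^n$ is $(b^i)^\top u$. The vectors $b^i$ are assumed to span $\mathbb R^n$. Multiplying a design by $t>0$ divides all its stresses by $t$. Hence the Mangasarian-Fromovitz condition holds at every $x\in X$, with direction $x$, and local minimizers are KKT points.

Most of our examples are *single-node trusses*, with one free node at the origin of $\mathbb R^2$ or $\mathbb R^3$. A bar joining this node to a support at $-b/\|b\|^2$ has vector $b$. Consequently, any spanning family of pairwise non-parallel vectors defines a truss without overlapping bars.

**Definition 1** A sequence $\{x^k\}$ is a *feasible descent sequence* if, for every $k$, the segment $[x^k,x^{k+1}]$ lies in $X$ and $w(x^{k+1})\le w(x^k)$.

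*Remark 1* The feasible set of an SPCA subproblem is convex, contains the current iterate, and projects into $X$. The SPCA therefore generates a feasible descent sequence, whatever upper estimates and auxiliary variables are used. The same holds for inexact versions that return a feasible point of the subproblem without increasing $w$.

The *uniform initial point* of Canelas et al (2017, Sec. 4.1) is $t\mathbf 1$, where $t$ is the smallest element of $\{\dots,\frac13,\frac12,1,2,3,\dots\}$ for which $t\mathbf 1\in X$.

## 3 Centered problems

Let $F=f$ if $Q=0$, and $F=Q$ if $f=0$. Given $x,y\in X$, we write

$$e_i=F^\top K(x)^{-1}b^i,\qquad g_i=F^\top K(y)^{-1}b^i,\qquad \Delta_i=g_i-e_i,$$

so that $\|e_i\|\le1$ and $\|g_i\|\le1$. For a single load, $e_i$ and $g_i$ are the stresses in the two designs.

Write the constraints as $\frac12(\|e_j\|^2-1)\le0$, and note that $\partial e_j/\partial x_i=-((b^i)^\top K(x)^{-1}b^j)\,e_i$. Then $x\in X$ is a KKT point if and only if there are $\mu_j\ge0$, vanishing when $\|e_j\|<1$, such that the vectors

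$$p_i=\sum_j\mu_j\big((b^i)^\top K(x)^{-1}b^j\big)e_j$$

satisfy

$$\langle e_i,p_i\rangle\le1,\quad\text{with equality if }x_i>\varepsilon. \tag{1}$$

A family $(h_i)$ is *compatible* if $h_i=H^\top b^i$ for some matrix $H$ of the same size as $F$. The families $e$, $g$ and $p$ are compatible. For every compatible $h$, the definition of $K$ gives the virtual work identities

$$\sum_i x_i\langle e_i,h_i\rangle=\operatorname{tr}(F^\top H)=\sum_i y_i\langle g_i,h_i\rangle, \tag{2}$$

$$\sum_i x_i\langle p_i,h_i\rangle=\sum_i\mu_i\langle e_i,h_i\rangle. \tag{3}$$

**Lemma 1** *Let $x,y\ge\varepsilon$, and let the real numbers $\alpha_i,\beta_i$ satisfy $\sum_i x_i\alpha_i\le\sum_i y_i\beta_i$. Suppose that $\alpha_i\ge1$ whenever $x_i>\varepsilon$, and that $\beta_i\le R$ and $\beta_i-\alpha_i\le\theta$ for all $i$. Then*

$$w(x)\le R\,w(y)+(1+\theta-R)\,m\varepsilon .$$

*Proof* We have

$$
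\begin{aligned}
w(x)-m\varepsilon&\le\sum_i(x_i-\varepsilon)\alpha_i\le\sum_i(y_i-\varepsilon)\beta_i+\varepsilon\sum_i(\beta_i-\alpha_i)\\
&\le R\,(w(y)-m\varepsilon)+\theta m\varepsilon .\qquad\square
\end{aligned}
$$

**Theorem 1** *If (P) is centered, then every KKT point $x$ satisfies*

$$w(x)\le\tfrac{13}{11}\,w^*\qquad\text{and}\qquad w(x)\le w^*+\tfrac13\,m\varepsilon .$$

*Proof* Let $y$ be optimal. Take constants $A,B>0$ and $D\ge0$, put $S=B/2+D$, and suppose that $A>S$. Define the compatible families

$$h_i=A^2e_i-2AD\,g_i,\qquad k_i=B^2(p_i-e_i)+2BD\,(g_i-e_i),$$

and set $\alpha_i=\langle e_i,h_i\rangle+\langle p_i,k_i\rangle$ and $\beta_i=\langle g_i,h_i\rangle$.

If $\mu_i>0$, then $\|e_i\|=1$, and (1) gives $\langle e_i,k_i\rangle\le0$. Applying (2) to $h$ and (3) to $k$, we obtain $\sum_i x_i\alpha_i\le\sum_i y_i\beta_i$.

If $x_i>\varepsilon$, then $\langle e_i,p_i\rangle=1$, and therefore

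$$
\begin{aligned}
\alpha_i&=\|Ae_i-Bp_i-Dg_i\|^2+2AB-B^2-2BD-D^2\|g_i\|^2\\
&\ge 2AB-(B+D)^2 .
\end{aligned}\tag{4}
$$

For every bar,

$$\beta_i\le\max_{0\le t\le1}\,(A^2t-2AD\,t^2). \tag{5}$$

Finally, $k_i=B^2p_i-2B(Se_i-Dg_i)$, so that $-\langle p_i,k_i\rangle\le\|Se_i-Dg_i\|^2$. Substituting $e_i=g_i-\Delta_i$, we get

$$
\begin{aligned}
\beta_i-\alpha_i&\le\langle\Delta_i,h_i\rangle+\|\tfrac B2g_i-S\Delta_i\|^2\\
&=\tfrac{B^2}4\|g_i\|^2+(A^2-2AD-BS)\langle g_i,\Delta_i\rangle-(A^2-S^2)\|\Delta_i\|^2\\
&\le\frac{B^2}4+\frac{(A^2-2AD-BS)^2}{4(A^2-S^2)} .
\end{aligned}\tag{6}
$$

For $(A,B,D)=(1.632,\,0.77,\,0.46)$, the bound in (4) is $1.00038$. The bound in (5) is at most $A^3/(8D)<1.1812$. The bound in (6) is

$$0.148225+\frac{0.511334^2}{7.797596}<0.18176<\frac2{11}.$$

Lemma 1 with $R=13/11$ and $\theta=2/11$ gives the first inequality. For $(A,B,D)=(1,1,0)$ the three bounds are $1$, $1$ and $1/3$, which gives the second. $\square$

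*Remark 2* Whenever the convergence theorem of Canelas et al applies to a centered problem, the volumes of the SPCA iterates converge to at most $\frac{13}{11}w^*$, from any feasible initial point. An upper bound on the volumes that is inactive at $x$ does not affect Theorem 1.

### 3.1 A nearly extremal example

We first give a sufficient condition for local minimality.

**Lemma 2** *Let $Q=0$ and let $x$ be a KKT point. Suppose that the vectors $b^i$ with $\mu_i>0$ span $\mathbb R^n$, and that the vectors $b^i$ with $e_ip_i=1$ are linearly independent. Then $x$ is a strict local minimizer.*

*Proof* Let $y\in X$ and $v=K(y)^{-1}f-K(x)^{-1}f$, so that $\Delta_i=(b^i)^\top v$. Applying (2) to $p$ and (3) to $\Delta$, we have

$$\sum_i(y_i-x_i)e_ip_i=-\sum_i y_i\Delta_ip_i=-\sum_i\mu_ie_i\Delta_i-\sum_i(y_i-x_i)\Delta_ip_i .$$

If $\mu_i>0$, then $-e_i\Delta_i=|\Delta_i|$. Hence

$$w(y)-w(x)=\sum_i(y_i-x_i)(1-e_ip_i)+\sum_i\mu_i|\Delta_i|-\sum_i(y_i-x_i)\Delta_ip_i .$$

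The terms of the first sum are nonnegative by (1). The second sum is at least $c\|v\|$ for a constant $c>0$, and the third is $O(\|y-x\|\,\|v\|)$. For $y$ near $x$, the inequality $w(y)\le w(x)$ thus forces $v=0$, and also $y_i=x_i$ whenever $e_ip_i<1$. Equilibrium then gives $\sum_i(y_i-x_i)e_ib^i=0$, and linear independence yields $y=x$. $\square$

**Theorem 2** *There is a single-node truss in $\mathbb R^3$, with $Q=0$, for which (P) has a strict local minimizer $x$ with $w(x)>1.181\,w^*$.*

*Proof* We begin with the limiting designs $\bar x,\bar y$ of Table 1, where $\zeta>0$ is small and $s,r,Y$ are determined below. The coordinates of $b^i$ will play the roles of $e_i$, $p_i$ and $g_i$.

**Table 1** Limiting designs.

| $i$ | $b^i$ | $\bar x_i$ | $\bar y_i$ |
|---|---|---|---|
| 1 | $(5/6,\ 6/5,\ 1)$ | $159-\zeta$ | $0$ |
| 2 | $(-5/9,\ -9/5,\ 1)$ | $21$ | $0$ |
| 3 | $(22/25,\ 9/25,\ 1)$ | $625$ | $625$ |
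| 4 | $(1,\ 0,\ s)$ | $0$ | $Y$ |
| 5 | $(0,\ r,\ 1)$ | $0$ | $\zeta$ |

The first column of $K(\bar x)$ equals the third column of $K(\bar y)$ exactly when

$$Ys=\frac{5497}{108}-\frac{25\zeta}{36},\qquad \zeta r=153-\zeta,\qquad Ys^2=\frac{275-11\zeta}{6}.$$

These equations define $s$, $r$ and $Y$. As $\zeta\to0$ we have $s\to0.9004\ldots$, $Y\to56.522\ldots$ and $r\to\infty$. Since $805/681.53>1.181$, we can fix $\zeta$ so small that $0<s<1$, the vectors $b^3,b^4,b^5$ are independent, and

$$\frac{w(\bar x)}{w(\bar y)}=\frac{805-\zeta}{625+Y+\zeta}>1.181 .$$

The second column of $K(\bar x)$ is $378(1,1,1)-\zeta(1,\frac{36}{25},\frac65)$. It is a positive multiple of a point of $\{1\}\times(0,1)^2$. Add three bars with independent vectors $b^6,b^7,b^8\in\{1\}\times(0,1)^2$ whose mean is that point.

Now let $N$ be large and $\varepsilon=625/N$. Replace bar 3 by the $N$ bars with vectors $b^3+(0,k/N^2,0)$, $k=1,\dots,N$. No two bars are parallel. Let $x$ agree with $\bar x$ on bars 1 and 2, let $y$ agree with $\bar y$ on bars 4 and 5, and let all other volumes in both designs be $\varepsilon$. As $N\to\infty$, the volumes and stiffness matrices of $x$ and $y$ tend to those of $\bar x$ and $\bar y$.

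Take for $f$ the first column of $K(x)$. Then $e_i$ is the first coordinate of $b^i$, so $x$ is feasible and bars 6, 7 and 8 have stress one. For large $N$, the second column of $K(x)$ is a positive combination of $b^6,b^7,b^8$. Use its coefficients as $\mu_6,\mu_7,\mu_8$, and set the other multipliers to zero. Then $p_i$ is the second coordinate of $b^i$. Thus $e_ip_i=1$ for bars 1 and 2, and $e_ip_i<1$ for all other bars. By (1) and Lemma 2, $x$ is a strict local minimizer.

Finally, $K(y)^{-1}f\to(0,0,1)$. The bar vectors are bounded independently of $N$, and their third coordinates lie in $[0,1]$. Hence a multiple $(1+o(1))y$ is feasible, and $w^*\le w(\bar y)+o(1)$. $\square$

*Remark 3* On the feasible part of a small sphere around $x$, the volume exceeds $w(x)$ by a fixed amount. A feasible descent sequence starting close enough to $x$ cannot cross this sphere. No choice of upper estimates can therefore lower the constant in Remark 2 to $1.181$.

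### 3.2 Fully stressed designs

A design $x\in X$ is *fully stressed* if $\|e_i\|=1$ whenever $x_i>\varepsilon$. These designs are exactly the minimizers over $x\ge\varepsilon$ of the convex function

$$w(x)+\operatorname{tr}\big(F^\top K(x)^{-1}F\big),$$

whose partial derivatives are $1-\|e_i\|^2$. This is the classical energy criterion, see e.g. (Taylor and Rossow 1977). The trace is the expected compliance of Alvarez and Carrasco (2005).

**Theorem 3** *Over all centered problems and all fully stressed designs $x$, the supremum of $w(x)/w^*$ is*

$$\rho_0=1+\frac1{4+8\cos(\pi/7)}=1.0892\ldots$$

*It is approached by plane single-node trusses with one load.*

*Proof* The number $c=2\cos(\pi/7)$ satisfies $c^3-c^2-2c+1=0$, that is, $(c-1)^2(c+1)=c$. Hence

$$\rho_0=1+\frac1{4(1+c)}=\frac{(1+c)^2}{4c}.$$

Let $y$ be optimal, and put $h_i=(1+c)e_i-cg_i$, $\alpha_i=\langle e_i,h_i\rangle$ and $\beta_i=\langle g_i,h_i\rangle$. Then $\alpha_i\ge1$ if $\|e_i\|=1$, and

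$$\beta_i\le(1+c)\|g_i\|-c\|g_i\|^2\le\rho_0,\qquad \beta_i-\alpha_i=\langle\Delta_i,\,g_i-(1+c)\Delta_i\rangle\le\rho_0-1 .$$

By (2) and Lemma 1, $w(x)\le\rho_0w^*$.

For the converse, put

$$s=\frac{1+c}{2c},\qquad t=1-\frac1{2+2c},\qquad Y=\frac{(1-t)^2}{s-s^2},\qquad Z=1-t+Ys^2 .$$

Consider the bars $(1,1)$, $(1,s)$, $(t,1)$ and the designs $\bar x=(Z,0,1)$, $\bar y=(0,Y,1)$. The first column of $K(\bar x)$ equals the second column of the nonsingular matrix $K(\bar y)$. Taking the scalar product of this equality with $(1+c,-c)$ gives $Z+1=\rho_0(Y+1)$.

Replace the third bar by the $N$ bars $(t+k/N^2,1)$, $k=1,\dots,N$, each of volume $\varepsilon=1/N$, and raise the zero volumes to $\varepsilon$. Call the resulting designs $x$ and $y$, and take for $f$ the first column of $K(x)$. For large $N$ the design $x$ is fully stressed. As in Theorem 2, a multiple $(1+o(1))y$ is feasible, so $w(x)/w^*\ge\rho_0-o(1)$. $\square$

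## 4 Complexity of the non-robust formulation

A partition of a finite set $V$ into two parts *splits* a subset of $V$ if the subset meets both parts. We use the following theorem.

**Theorem 4 (Håstad)** *Fix $0<\eta<1/8$. Given a family $\mathcal C$ of four-element subsets of $V$, it is NP-hard to distinguish the case in which some partition splits all members of $\mathcal C$ from the case in which every partition splits at most a fraction $7/8+\eta$ of them.*

*Proof* See (Håstad 2001, Sec. 7). $\square$

**Theorem 5** *It is NP-hard to approximate the optimal value of (P) within a factor $1+10^{-6}$. This holds for $Q=0$, $\varepsilon=10^{-6}$, and three-dimensional trusses with rational data whose nodes are either fixed or slide in one common direction.*

*Proof* We use Theorem 4 with $7/8+\eta=8/9$, and may assume that every element of $V$ belongs to some member of $\mathcal C$.

*Construction.* All nodes that are not fixed slide parallel to the first axis. A bar between nodes $P$ and $P'$, with displacements $u_P$ and $u_{P'}$, has stress

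$$c\,(u_P-u_{P'}),\qquad c=\frac{(P-P')_1}{\|P-P'\|^2}.$$

Any prescribed rational coefficient $c\ne0$ is obtained by taking

$$P-P'=\frac1{2c}\,(1,\cos\varphi,\sin\varphi), \tag{7}$$

where $(\cos\varphi,\sin\varphi)$ is any rational point of the unit circle.

For each $j\in V$, place a sliding node at its own rational point of the unit circle in the plane where the first coordinate is zero. Denote its displacement by $v_j$.

Assign distinct rationals $\ell\in[1,2]$ to the pairs $(C,\chi)\in\mathcal C\times\{\pm1\}$. For each pair and each $s=\pm1$ we build a *cell* $(C,\chi,s)$, so there are $L=4|\mathcal C|$ cells. Omitting the cell index, we put

$$\beta=\frac{\ell}{1+\ell^2}\in\Big[\frac25,\frac12\Big],\qquad \bar a=\frac23+\frac{s\chi\beta}8,\qquad \kappa=3+\bar a\in(3.6,\,3.75).$$

The cell has two sliding nodes, $P=(s\ell,0,0)$ and $P'$. We describe their displacements by $a=s\beta u_P$ and $t=-s\beta u_{P'}/3$. The cell has the following bars:

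- Four *selectors* join $P$ to the nodes $j\in C$. They have volumes $x_j$ and stresses $e_j=a-s\beta v_j$.
- One *link* joins $P$ to $P'$, which is placed by (7) with $c=s\beta/\kappa$. It has volume $x_0$ and stress $e_0=(a+3t)/\kappa$.
- There are $27/\varepsilon$ *anchors* joining $P'$ to fixed nodes, placed by (7) so that each has stress $t$. Their total volume is denoted by $Z$, so $Z\ge27$.

When the directions in (7) are chosen successively, only polynomially many must be excluded each time to avoid coincident nodes and overlapping bars. The construction thus takes polynomial time. If all stresses vanish, then so do all $t$, $a$ and $v_j$, so the bar vectors span the displacement space.

The load is defined by $f^\top u=\sum_{\rm cells}(a+27t)$. Equilibrium means that in each cell

$$\sum_{j\in C}x_je_j+\frac{x_0e_0}\kappa=1,\qquad Zt+\frac{3x_0e_0}\kappa=27, \tag{8}$$

and that for each $j\in V$

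$$\sum_{\text{cells with }j\in C}s\beta\,x_je_j=0. \tag{9}$$

*All sets can be split.* Put $v_j=\pm1/8$ according to the partition, and set $a=\bar a$ and $t=1-\varepsilon$ in each cell. All stresses then lie in $[1/2,1]$, and $e_j=2/3$ whenever $v_j=\chi/8$.

For each pair $(C,\chi)$, choose one $j\in C$ with $v_j=\chi/8$. In both cells of the pair, define the selector volumes by $x_je_j=1-4\varepsilon$ for the chosen element and $x_je_j=\varepsilon$ for the other three. Set

$$x_0=\frac{\varepsilon\kappa}{e_0}\le4\varepsilon,\qquad Z=\frac{27-3\varepsilon}{1-\varepsilon}\le27+25\varepsilon,$$

and divide $Z$ equally among the anchors. All volumes are at least $\varepsilon$, and (8) holds. The two cells of each pair cancel in (9). The selectors of a cell have total volume at most $3/2+6\varepsilon$, so

$$w^*\le(28.5+35\varepsilon)\,L. \tag{10}$$

*A lower bound for every design.* Let $x\in X$ have displacement $u$ and stresses $e_i$. Consider the virtual displacement $\hat u$ given by $v_j=0$, $a=1$ and $t=5/6$. Its strains $\hat e_i$ are $1$ on the selectors, $5/6$ on the anchors and $7/(2\kappa)<35/36$ on the links. Define

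$$\phi_i=4+9e_i^2-12\hat e_ie_i=(3e_i-2\hat e_i)^2+4(1-\hat e_i^2)\ge0 .$$

On the links, $\phi_i\ge1/5$. By virtual work,

$$4w(x)=12f^\top\hat u-9f^\top u+\sum_i x_i\phi_i .$$

Since $Z\ge27$, each cell contributes to the right-hand side at least

$$282-9a-243t+27(4+9t^2-10t)+\frac{x_0}5+\sum_{j\in C}x_j(3e_j-2)^2 .$$

The stress bound on the link gives $\lambda:=\kappa-a-3t\ge0$. Eliminating $a$, the last expression becomes $147-9\kappa+\Xi$, where

$$\Xi=9\lambda+243(1-t)^2+\frac{x_0}5+\sum_{j\in C}x_j(3e_j-2)^2\ge0 .$$

The mean of $\kappa$ over the two cells of a pair is $11/3$. Therefore

$$4w(x)\ge114L+\sum_{\rm cells}\Xi . \tag{11}$$

We claim that $\Xi\ge1/200$ in every cell such that $\chi v_j\le0$ for all $j\in C$. Suppose instead that $\Xi<1/200$. Then

$$|a-\bar a|=|3(1-t)-\lambda|<0.015 .$$

Also $x_0<1/40$, so (8) and the stress bounds give $\sum_{j\in C}x_j>1/2$. For each $j\in C$,

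$$\big|e_j-\tfrac23\big|=\big|a-\bar a+s\chi\beta\,(\tfrac18-\chi v_j)\big|>\tfrac1{20}-0.015>\tfrac1{30}.$$

Hence $\Xi>\frac12\cdot\frac1{100}$, a contradiction.

*No partition splits more than $8/9$ of the sets.* Partition $V$ according to whether $v_j>0$. At least $|\mathcal C|/9$ sets are not split, and each of them provides two cells to which the claim applies. This gives at least $L/18$ such cells, so (11) yields

$$w^*\ge\Big(28.5+\frac1{14400}\Big)L .$$

This exceeds the bound in (10) by a factor greater than $1+10^{-6}$. $\square$

## 5 The robust formulation

Fix any $f\in\mathbb R^3\setminus\{0\}$ and any $\delta>0$, and let $Q=\delta I$. For a single-node truss, the stress constraints read $\nu(K(x)^{-1}b^i)\le1$, where $\nu$ is the norm

$$\nu(e)=|f^\top e|+\delta\|e\| .$$

The next lemma provides three bars at the stress limit, together with a weighted mean of their stresses that increases when any one of them is reinforced.

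**Lemma 3** *There are bases $b^1,b^2,b^3$ and $c^1,c^2,c^3$ of $\mathbb R^3$, and a symmetric matrix $S$, such that*

$$\hat K(\xi,z)=\sum_i\xi_ic^i(c^i)^\top+\sum_jz_jb^j(b^j)^\top\qquad\text{and}\qquad\Psi(K)=\operatorname{tr}(K^{-1}S)$$

*have the following properties:*

*(a) $\nu(\hat K(\mathbf 1,0)^{-1}b^j)=1$ for all $j$, and $\Psi(K)\le\max_j\nu(K^{-1}b^j)$ for all positive definite $K$;*

*(b) $\Psi(\hat K(\xi,0))=\frac13\sum_i1/\xi_i$ for all $\xi>0$;*

*(c) $\partial\Psi(\hat K(\xi,z))/\partial z_j>0$ at $(\mathbf 1,0)$, for all $j$.*

*Proof* Let $v$ be neither parallel nor orthogonal to $f$. Choose distinct unit vectors $a_1,a_2,a_3$ orthogonal to $v$, with $f^\top a_j>0$. The gradients $\nabla\nu(a_j)=f+\delta a_j$ are three points of a circle whose plane misses the origin, so they form a basis. For small $\eta>0$, the gradients at the six points $\pm a_j-\eta v$ therefore span $\mathbb R^3$ positively. By Carathéodory's theorem, $v$ is a nonnegative combination of three of them, say $n_1,n_2,n_3$.

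The three corresponding points also lie on a circle whose plane misses the origin. Rescaling them, we obtain a basis $e_1,e_2,e_3$ with

$$\nu(e_j)=n_j^\top e_j=1,\qquad v^\top e_j<0,\qquad n_j^\top e\le\nu(e)\ \text{ for all }e .$$

Hence there are $\mu_j\ge0$ with sum one, and $\theta>0$, such that $\sum_j\mu_j(v^\top e_j)n_j=-\theta v$. The matrix $T=\sum_j\mu_je_jn_j^\top$ satisfies $\operatorname{tr}T=1$ and $v^\top T=-\theta v^\top$. For $K_0=vv^\top+\eta'I$, with $\eta'>0$ small,

$$e_j^\top K_0Te_j=-\theta(v^\top e_j)^2+\eta'e_j^\top Te_j<0 .$$

Put $b^j=K_0e_j$, and let $S$ be the symmetric part of $K_0T$. The symmetric matrix $K_0^{-1/2}SK_0^{-1/2}$ has trace one. Its diagonal entries thus all equal $1/3$ in a suitable orthonormal basis $o_1,o_2,o_3$, see (Horn and Johnson 2013, Sec. 2.2). Put $c^i=K_0^{1/2}o_i$.

Then $\hat K(\mathbf 1,0)=K_0$, and (b) holds. Property (a) follows from $\Psi(K)=\sum_j\mu_jn_j^\top K^{-1}b^j$. The derivative in (c) equals $-e_j^\top Se_j$, which is positive. $\square$

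**Theorem 6** *Let $f\in\mathbb R^3\setminus\{0\}$, $\delta>0$ and $Q=\delta I$.*

*(a) For every $R$ there are a single-node truss with six bars and an $\varepsilon>0$ such that (P) has a local minimizer of volume greater than $Rw^*$.*

*(b) There is $c_0=c_0(f,\delta)>0$ with the following property. For every sufficiently large multiple $m$ of 3, there are a single-node truss with $m$ bars and an $\varepsilon>0$ such that every feasible descent sequence from the uniform initial point satisfies $w(x^k)\ge c_0\,m\,w^*$ for all $k$.*

*Proof* The function $\Phi(\xi,z)=(\sum_i\xi_i)\,\Psi(\hat K(\xi,z))$ is homogeneous of degree zero. For $0<r<1$, let

$$\mathcal N=\Big\{(\xi,z):\ \sum_i\xi_i=3,\ \ |\xi_i-1|\le r,\ \ 0\le z_j\le r\Big\},$$

and let $\Gamma$ be the part of $\mathcal N$ where some $|\xi_i-1|$ or some $z_j$ equals $r$. By Lemma 3(c), we can fix $r$ so that $\Phi$ is strictly increasing in each $z_j$ on $\mathcal N$. By Lemma 3(b) and the inequality between arithmetic and harmonic means, $\Phi\ge3$ on $\mathcal N$, with equality only at $(\mathbf 1,0)$. By compactness, $\Phi\ge3+6\gamma$ on $\Gamma$ for some $\gamma\in(0,1)$.

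Given $\zeta,H>0$ and an integer $N$ with $1\le N\le H/\zeta$, consider the truss with three *short* bars $b^j$ and $3N$ *long* bars $c^{ik}/\sqrt H$, $k=1,\dots,N$. The vectors $c^{ik}$ are chosen so that $\|c^{ik}-c^i\|\le\zeta$ and no two bars are parallel. Set $\varepsilon=1/H$. For a design $x$, let $z$ be the vector of volumes of the short bars, and put

$$\xi_i=\frac1H\sum_kx_{ik},\qquad \pi(x)=\frac{3\,(\xi,z)}{\xi_1+\xi_2+\xi_3}.$$

Let $\hat x$ give volume $(1+\gamma)H/N$ to each long bar and $(1+\gamma)\zeta$ to each short bar.

We have $\|K(x)-\hat K(\xi,z)\|=O(\zeta)\sum_i\xi_i$, uniformly in $N$ and $H$. We can therefore fix $\zeta\in(0,r)$, independently of $N$ and $H$, so that:

- $(\sum_i\xi_i)\,\Psi(K(x))\ge\Phi(\pi(x))-\gamma$ whenever $\pi(x)\in\mathcal N$;
- the short bars satisfy their stress constraints at $\hat x$, by Lemma 3(a);
- $(1+\gamma)\zeta$ is the reciprocal of an integer.

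The stresses of the long bars at $\hat x$ are $O(H^{-1/2})$. For large $H$ we thus have $\hat x\in X$, $\pi(\hat x)\in\mathcal N$ and $w(\hat x)\le(3+4\gamma)H$.

By Lemma 3(a), $\Psi(K(x))\le1$ on $X$. Every $x\in X$ with $\pi(x)\in\mathcal N$ consequently satisfies

$$w(x)\ge H\sum_i\xi_i\ge H\big(\Phi(\pi(x))-\gamma\big).$$

This is at least $2H$, and it is at least $(3+5\gamma)H$ if $\pi(x)\in\Gamma$. It follows that the nonempty compact set

$$\mathcal T=\{x\in X:\ \pi(x)\in\mathcal N,\ \ w(x)\le(3+4\gamma)H\}$$

is relatively open in $\{x\in X: w(x)\le(3+4\gamma)H\}$. Hence a minimizer of $w$ on $\mathcal T$ is a local minimizer of (P), and no feasible descent sequence can leave $\mathcal T$.

We next bound $w^*$. The short bars form a basis, so for some constant $Z$ they alone carry all the loads with stresses at most $1/2$ when each has volume $Z$. Add the long bars with volume $\varepsilon$. This adds volume $3N/H\le3/\zeta$ and changes the stiffness matrix by $O(1/H)$. The stresses of the added bars are $O(H^{-1/2})$. For large $H$ the design is feasible, so

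$$\frac{w(x)}{w^*}\ge\frac{2H}{3Z+3/\zeta}\qquad\text{for all }x\in\mathcal T .$$

For (a), take $N=1$ and $H$ large. For (b), take $m=3N+3$ and $H=\zeta N$. Then $\hat x=(1+\gamma)\zeta\,\mathbf 1$. By the choice of $\zeta$, the uniform initial point is a multiple of $\hat x$ of no greater volume, and so it belongs to $\mathcal T$. $\square$

The order $m$ in Theorem 6(b) is the largest possible.

**Proposition 1** *For every instance of (P), the uniform initial point has volume at most $2m\,w^*$.*

*Proof* Let $t\mathbf 1$ be the lightest feasible uniform design. The uniform initial point has volume at most $2mt$, so it suffices to show that $t\le w^*$. This is clear if $t=\varepsilon$. Otherwise, some admissible load produces stresses $e_i$ in $t\mathbf 1$ with $\max_i|e_i|=1$. Let $g_i$ be the stresses of an optimal design $y$ under the same load. By virtual work, $t\le\sum_ite_i^2=\sum_iy_ig_ie_i\le w^*$. $\square$

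*Remark 4* A different initial point restores a constant bound. For any instance of (P), let $X_F$ be the feasible set of the centered problem with $F=\sqrt2\,[\,f\ \ Q\,]$. Since $a+b\le\sqrt{2(a^2+b^2)}\le\sqrt2\,(a+b)$ for $a,b\ge0$, we have $\sqrt2X\subseteq X_F\subseteq X$. By Theorem 1, every KKT point of this centered problem is feasible for (P) and has volume at most $\frac{13}{11}\sqrt2\,w^*<1.68\,w^*$. Every feasible descent sequence started there keeps this bound.

## 6 Conclusions

For problem (P) with one load or a centered ellipsoid, convergence to KKT points guarantees an excess of material below 18.2%, and this cannot be improved to 18.1%. For the same loads, the fully stressed design, which solves a convex program, has a worst-case excess of about 8.92%. With a positive lower bound on the volumes, an arbitrarily small excess cannot be guaranteed in polynomial time unless P = NP, even for one load.

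For a ball of perturbations around a nonzero main load, local minimizers can be arbitrarily heavier than the optimum. From the uniform initial point, feasible descent has a worst-case factor of order $m$. Better upper estimates cannot remove this loss, but a first phase with a centered ellipsoid reduces it to a constant.

We have determined $\rho$ only to three decimals, and we have not optimized the hardness factor in Theorem 5. The bounds of Section 3 do not cover displacement constraints, unequal stress bounds or active upper bounds on the volumes.
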